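# Sharp Limits on the Worst-Case Gain of Robust Least Squares in TDOA-Based Localization under Small NLOS Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, So, and Li proposed to counter bounded non-line-of-sight (NLOS) errors in time-difference-of-arrival (TDOA) localization by solving a robust least squares (RLS) problem. We determine how much this can reduce the worst-case position error, compared with ordinary least squares (LS) on the same equations. We consider an identifiable source in $\mathbb R^d$, neglect noise other than the NLOS errors, and work to first order in the error bounds. For every array and all bounds, the worst-case error of LS is between $1/2$ and $3d/2$ times that of RLS. Both constants are sharp. The upper one is approached by arrays with unequal bounds, and the supremum for equal bounds is at least $3(d-1)/2$. The limits apply to the exact RLS solution. Under a condition on the geometry, they also apply to the refined semidefinite relaxation and all its tightenings. By contrast, there are arrays with $N$ equally bounded measurements on which LS applied to only $d$ of them beats RLS by a factor approaching $\sqrt{N-d}$.**

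***Index Terms*—Robust Least Squares, Time-Difference of Arrival (TDOA), Non-Line of Sight (NLOS), Worst-Case Error, Zonotope**

## I. Introduction

When obstacles block the direct paths from a source to a sensor array, the TDOA measurements acquire biases that are hard to model. Wang, So, and Li [1] assume only a bound on each bias and minimize the largest sum of squared residuals that these bounds permit. They replace this RLS objective by a majorant and relax the result to a convex program, the strongest version being a refined semidefinite relaxation (SDR). Later work added path-status information [2], or revised the error bounds and avoided the majorant [3].

The RLS criterion controls residuals, whereas the user cares about the position error. Since only the support of the NLOS errors is known, the natural guarantee is the largest position error over that support. We ask how much better this guarantee can be for RLS than for LS, even if the RLS problem is solved exactly.

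The question is nontrivial because the uncertainty set in [1] is a box. For a linear model whose right-hand side is uncertain within a Euclidean ball, the robust and ordinary solutions coincide; see [4] for the general theory. A box adds an $\ell_1$ term to the loss and thereby changes the estimator. Chen and Kelley [5] study this loss and relate the robust and ordinary problems through error bounds of the order of the box size. The position errors themselves have that order, so such bounds do not control their ratio. In localization, the comparison has been made by simulation, with outcomes that favor the robust methods in some settings [1] and not in others [6].

Another line of work minimizes the estimation error directly, using Chebyshev centers [7]–[9]. It is also known that LS can behave poorly under worst-case bounded noise [10]. These results leave open whether RLS repairs that weakness. We know of no earlier bound, independent of the geometry and the number of sensors, on the improvement that it can achieve.

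For an identifiable source in $\mathbb R^d$ and NLOS errors of size $\varepsilon$, we show that the worst-case errors of LS and RLS are $\varepsilon E_{\rm LS}+o(\varepsilon)$ and $\varepsilon E_{\rm R}+o(\varepsilon)$, where

$$\frac12\le \frac{E_{\rm LS}}{E_{\rm R}}\le\frac{3d}{2}. \tag{1}$$

Both constants are sharp over TDOA arrays with arbitrary numbers of sensors and arbitrary bounds. In the plane, therefore, robustification gains at most a factor of $3$ and may lose a factor of $2$. The majorant of [1] has the same first-order error as exact RLS. Under a condition on the geometry, so do the refined SDR and all its tightenings. Where that condition holds, no better relaxation can lower $E_{\rm R}$, although a different estimator can sometimes do better by a factor of order $\sqrt N$.

The main difficulty is the upper bound in (1). We derive it from an inequality for growing zonotopes (Proposition 3), which we believe to be new. Our results concern small errors and the worst case. They do not conflict with the simulations in [1], which report average errors against other baselines, often with NLOS errors comparable to the array size. We make no claim about the second-order cone relaxation of [1].

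Section II specifies the estimators, and Section III identifies their first-order errors. Section IV proves (1). Section V constructs the extremal arrays, and Section VI concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\iota_k$ is the $k$th standard basis vector, and $t_+=\max\{t,0\}$. We write $\operatorname{conv}$ for the convex hull and $|S|$ for the Lebesgue measure of $S\subset\mathbb R$.

## II. Problem Formulation

Let $d\ge2$. The sensors are at $s_0,\dots,s_N\in\mathbb R^d$, with $s_0$ the reference, and the source $x^*$ differs from all of them. The measurements are

$$d_i=d_i^*+\varepsilon e_i,\qquad d_i^*=\|x^*-s_i\|-\|x^*-s_0\|,\qquad |e_i|\le\rho_i,$$

for $i=1,\dots,N$. The bounds $\varepsilon\rho_i\ge0$ are known. We fix the geometry and $\rho$, and let $\varepsilon\to0$.

With $p_i=s_i-s_0$, define

$$f_i(x,r,\delta)=\|s_i\|^2-\|s_0\|^2-2p_i^Tx-2\delta r+\delta^2,$$

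$$\phi_i(x,\delta)=f_i(x,\|x-s_i\|,\delta)=(\|x-s_i\|-\delta)^2-\|x-s_0\|^2 .$$

The LS objective, the RLS objective [1, (7)], and its majorant [1, (13)] are

$$\begin{aligned}
F_0(x)&=\sum_i\phi_i(x,d_i)^2,\\
F(x)&=\sum_i\max_{|\nu|\le\rho_i}\phi_i(x,d_i-\varepsilon\nu)^2,\\
F_+(x)&=\sum_i\Big(|\phi_i(x,d_i)|+2\varepsilon\rho_i\big|d_i-\|x-s_i\|\big|+\varepsilon^2\rho_i^2\Big)^2 .
\end{aligned}$$

As is customary, we read the matrix variable of the refined SDR [1, (21)] as the moment matrix of a random vector $(X,R_1,\dots,R_N)$ with mean $(\bar x,\bar r_1,\dots,\bar r_N)$. The SDR minimizes $\sum_i\tau_i$ subject to

$$\begin{gathered}
\tau_i\ge \mathbb E\big(\pm f_i(X,R_i,d_i)\pm2\varepsilon\rho_i(d_i-R_i)+\varepsilon^2\rho_i^2\big)^2,\\
\mathbb E R_i^2=\mathbb E\|X-s_i\|^2,\qquad \bar r_i\ge\|\bar x-s_i\|,
\end{gathered}\tag{2}$$

for every $i$ and all four choices of sign. Its estimate is $\bar x$. A *tightening* adds constraints while remaining a relaxation of $\min F_+$. Every optimal solution of the SDR or of a tightening thus satisfies (2) and $\sum_i\tau_i\le\min F_+$.

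We use two assumptions.

(a) There is a $c>0$ such that $\sum_i\phi_i(x,d_i^*)^2\ge c^2\|x-x^*\|^2$ for all $x$.

(b) There are $\lambda_i\ge0$ such that $\sum_i\lambda_i\big(p_ip_i^T-(d_i^*)^2I\big)$ is positive definite.

Assumption (a) is what we mean by identifiability: the error-free equations determine the source stably. Assumption (b) is needed only for the SDR, and it implies (a). Indeed, for $\Delta=x-x^*$,

$$|\phi_i(x,d_i^*)|\ge2|p_i^T\Delta|-2|d_i^*|\,\|\Delta\|,$$

and under (b) the maximum over $i$ of the right-hand side is positive on the unit sphere.

## III. First-Order Errors of the Estimators

Let $u_i=(x^*-s_i)/\|x^*-s_i\|$ be the bearings, and put $a_i=u_i-u_0$. Let $A$ have rows $a_i^T$, and put $G=A^TA$. The gradient of $\phi_i(\cdot,d_i^*)$ at $x^*$ is $2\|x^*-s_0\|a_i$, so (a) forces $A$ to have rank $d$. Conversely, if $A$ has rank $d$ and all sensors lie on the unit sphere about $x^*$, then $d_i^*=0$ and $p_i=-a_i$, so (b) holds.

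Define $h_{\rm LS}(e)=G^{-1}A^Te$, and let $h_{\rm R}(e)$ minimize the strongly convex function

$$J_e(h)=\sum_i\big(|a_i^Th-e_i|+\rho_i\big)^2 .$$

*Proposition 1:* Suppose that (a) holds. Then, uniformly over $|e_i|\le\rho_i$:

1. Every minimizer of $F_0$ equals $x^*+\varepsilon h_{\rm LS}(e)+o(\varepsilon)$.
2. Every minimizer of $F$ or $F_+$ equals $x^*+\varepsilon h_{\rm R}(e)+o(\varepsilon)$.
3. If (b) holds, every solution of (2) with $\sum_i\tau_i\le\min F_+$ has $\bar x=x^*+\varepsilon h_{\rm R}(e)+o(\varepsilon)$.

The proof is a perturbation argument and is given in the Appendix.

Let $H_{\rm LS}$ and $H_{\rm R}$ be the images of the box $\{|e_i|\le\rho_i\}$ under $h_{\rm LS}$ and $h_{\rm R}$. Both sets are compact, symmetric, and contain the origin. The coefficients in (1) are

$$E_{\rm LS}=\max_{h\in H_{\rm LS}}\|h\|,\qquad E_{\rm R}=\max_{h\in H_{\rm R}}\|h\| .$$

We call $E_{\rm LS}/E_{\rm R}$ the *gain*, excluding the trivial case in which every $\rho_ia_i$ vanishes. These definitions make sense for any *instance* $(A,\rho)$ with $A$ of full column rank $d\ge1$, whether or not it comes from an array. Replacing $A$ by $AM$, with $M$ invertible, maps both sets by $M^{-1}$.

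## IV. Analysis of the Worst-Case Gain

### A. Attainable Errors

By definition, $h\in H_{\rm LS}$ if and only if $Gh=\sum_i\rho_iw_ia_i$ with all $|w_i|\le1$. For RLS the weights have twice that range, but a row cannot push the error further once $|a_i^Th|$ exceeds its bound.

*Proposition 2:* We have $h\in H_{\rm R}$ if and only if there are $w_i\in[-2,2]$ with

$$Gh=\sum_i\rho_iw_ia_i,\qquad w_i\,a_i^Th\le0\ \text{ whenever }|a_i^Th|>\rho_i. \tag{3}$$

*Proof:* Put $t_i=a_i^Th$. The point $h$ minimizes $J_e$ if and only if

$$Gh=\sum_i(e_i+\rho_i\sigma_i)a_i, \tag{4}$$

where $\sigma_i$ is the sign of $e_i-t_i$, or any number in $[-1,1]$ if $e_i=t_i$. As $e_i$ ranges over $[-\rho_i,\rho_i]$, the possible values of $e_i+\rho_i\sigma_i$ fill $[-2\rho_i,2\rho_i]$ if $|t_i|\le\rho_i$. They fill $[-2\rho_i,0]$ if $t_i>\rho_i$, and $[0,2\rho_i]$ if $t_i<-\rho_i$. ∎

### B. An Inequality for Growing Zonotopes

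Suppose that we build a zonotope by adding generators continuously, and track its shortest point in a fixed half-space. Generators that are shorter than this point accumulate a deficit. The next result shows that each half unit of deficit uses up one dimension.

*Proposition 3:* Let $v\in\mathbb R^d$, and let $q:[0,T]\to\mathbb R^d$ be a step function with $v^Tq(t)=1$ for all $t$. Define

$$K_t=\Big\{\int_0^tw(s)q(s)\,ds:\ |w|\le2\Big\},\qquad m(t)=\min\{\|h\|:h\in K_t,\ v^Th\ge1\},$$

with $m(t)=\infty$ if no such $h$ exists. Then $\omega(t)=\big(1-\|q(t)\|/m(t)\big)_+$ satisfies

$$\int_0^T\omega(t)\,dt\le\frac d2 .$$

*Proof:* The sets $K_t$ are compact, convex, symmetric, and increasing in $t$. The function $m$ is positive and nonincreasing, and it is finite exactly when $t\ge1/2$. We begin with two observations.

First,

$$\int_{t'}^{t}\omega\le\frac12\ln\frac{m(t')}{m(t)}\qquad\text{for }\tfrac12\le t'\le t\le T. \tag{5}$$

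To see this, let $s>1/2$ be interior to a step of $q$, and let $h$ attain $m(s)$. For small $\delta>0$, the point $(1-2\delta)h+2\delta q(s)$ is feasible in the definition of $m(s+\delta)$. Hence

$$m(s+\delta)\le m(s)-2\delta\big(m(s)-\|q(s)\|\big).$$

Together with monotonicity, this gives $(-\ln m)'\ge2\omega$ almost everywhere. The integral of the derivative of a nondecreasing function is at most its increment, so (5) follows.

Second, suppose that $K_t$ contains the centered ball of radius $m(t)$ in a subspace $V$. Then

$$v^T\xi\le\|\xi\|/m(t)\qquad\text{for all }\xi\in V. \tag{6}$$

Otherwise $\xi/(v^T\xi)$ would be a feasible point shorter than $m(t)$.

Now assume that $\int_0^T\omega>d/2$. For $k=1,\dots,d$, let $t_k$ be the first time at which $\int_0^{t_k}\omega=k/2$.

*Claim: $K_{t_k}$ contains the centered ball of radius $m(t_k)$ in some $k$-dimensional subspace.*

Since $\omega=1$ before time $1/2$, we have $t_1=1/2$. For $k=1$, take the segment $[-h,h]$, where $h$ attains $m(t_1)$. Suppose that the claim holds for some $k<d$, with subspace $V$, and write $m_0=m(t_k)$.

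*Step 1: Selecting a new vector.* For $t\in[t_k,t_{k+1}]$, put

$$S_t=\{s\in(t,t_{k+1}]:\omega(s)>0\},\qquad L_t=\int_{S_t}\frac{\|q\|}{m_0},\qquad\gamma_t=\frac{m_0}{m(t)} .$$

On $S_t$ we have $\omega\le1-\|q\|/m(t)$. By (5) and $\ln\gamma\le\gamma-1$,

$$\frac12=\int_{t_k}^t\omega+\int_{S_t}\omega\le\frac{\gamma_t-1}{2}+|S_t|-\gamma_tL_t .$$

Equivalently,

$$|S_t|\ge\tfrac12+L_t-(\gamma_t-1)\big(\tfrac12-L_t\big).$$

If $L_{t_k}\le1/2$, choose $t=t_k$, so that $\gamma_t=1$. Otherwise choose $t$ with $L_t=1/2$, which is possible because $L_t$ decreases continuously to zero. In both cases $L_t\le1/2$ and $|S_t|\ge1/2+L_t$. The vector $z=2\int_{S_t}q$ has $\|z\|\le2L_tm_0$ and $v^Tz=2|S_t|$. Therefore

$$\|z\|\le m_0,\qquad v^Tz\ge1+\frac{\|z\|}{m_0},\qquad K_{t_k}+[-z,z]\subset K_{t_{k+1}}. \tag{7}$$

*Step 2: Adding a dimension.* Write $z=\xi+y$ with $\xi\in V$ and $y\perp V$. Since $\|\xi\|\le\|z\|\le m_0$, we have $-\xi\in K_{t_k}$, and so $y\in K_{t_{k+1}}$. By (6) and (7), $v^Ty\ge1$. Thus $\|y\|\ge m(t_{k+1})>0$.

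Consider any point $\alpha+\theta y$ of norm at most $\|y\|$, with $\alpha\in V$. It equals $(\alpha-\theta\xi)+\theta z$, where $|\theta|\le1$ and

$$\|\alpha-\theta\xi\|\le\sqrt{1-\theta^2}\,\|y\|+|\theta|\,\|\xi\|\le\sqrt{\|y\|^2+\|\xi\|^2}\le m_0 .$$

By (7), this point lies in $K_{t_{k+1}}$. The claim follows for $k+1$, with subspace $V\oplus\mathbb Ry$.

For $k=d$, inequality (6) holds on all of $\mathbb R^d$. For every $t\ge t_d$ it gives $\|q(t)\|\ge m(t_d)\ge m(t)$, so $\omega(t)=0$. Hence $\int_0^T\omega=d/2$, a contradiction. ∎

### C. Comparison with Least Squares

*Theorem 1:* For every instance $(A,\rho)$ in dimension $d$,

$$H_{\rm R}\subset2H_{\rm LS},\qquad H_{\rm LS}\subset\frac{3d}{2}\operatorname{conv}H_{\rm R}.$$

In particular, (1) holds, and it remains true if the position error is measured in any other norm.

*Proof:* The first inclusion follows from Proposition 2. For the second, change coordinates so that $G=I$. Then $\sum_i\|a_i\|^2=d$. Let $v$ satisfy $v^Th<1$ for all $h\in H_{\rm R}$. By separation and homogeneity, it suffices to show that

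$$T:=\max_{h\in H_{\rm LS}}v^Th=\sum_i\rho_i|v^Ta_i|\le\frac{3d}2 .$$

Rows with $\rho_iv^Ta_i=0$ will receive weight zero and can be ignored. Changing the sign of a row does not affect either set, so assume $v^Ta_i>0$ for the other rows. Order them so that $\beta_i=\rho_i/\|a_i\|$ is nonincreasing. Divide $(0,T]$ into consecutive intervals of lengths $\rho_iv^Ta_i$, and on the $i$th interval set

$$q(t)=\frac{a_i}{v^Ta_i},\qquad\beta(t)=\beta_i .$$

Every $h\in K_t$ has the form $\sum_i\rho_iw_ia_i$, where $|w_i|\le2$ and $w_i=0$ unless $\beta_i\ge\beta(t)$. If also $\|h\|\le\beta(t)$, then $|a_i^Th|\le\rho_i$ whenever $w_i\neq0$. Such an $h$ lies in $H_{\rm R}$ by Proposition 2, so $v^Th<1$. This shows that $m(t)>\beta(t)$, and hence

$$1\le\omega(t)+\frac{\|q(t)\|}{\beta(t)} .$$

The last term integrates to $\|a_i\|^2$ over the $i$th interval. Proposition 3 now gives

$$T\le\frac d2+\sum_i\|a_i\|^2\le\frac{3d}2 .\qquad∎$$

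Theorem 1 uses no property specific to TDOA. It also covers positive weights applied to the summands of both objectives, since these only rescale the pairs $(a_i,\rho_i)$.

### D. Conditioning and Minimax Error

A gain well above $3/2$ is possible only if $A$ is far from isotropic.

*Proposition 4:* If $\kappa$ is the ratio of the largest to the smallest singular value of $A$, then $E_{\rm LS}\le(1+\kappa/2)E_{\rm R}$.

*Proof:* Choose a unit vector $v$ with $E_{\rm LS}=\sum_i\rho_i|\alpha_i|$, where $\alpha=AG^{-1}v$. Change the signs of rows so that $\alpha\ge0$. Take $e=\rho$, $h=h_{\rm R}(e)$, and $t=Ah$. All coefficients in (4) are then nonnegative, and the $i$th equals $2\rho_i$ if $t_i<\rho_i$. Hence

$$\sum_{t_i<\rho_i}\rho_i\alpha_i\le \frac{v^Th}2 .$$

Since $t^T\alpha=v^Th$ and $\|t\|\|\alpha\|\le\kappa\|h\|$, we also have

$$\sum_{t_i\ge\rho_i}\rho_i\alpha_i\le\sum_i(t_i\alpha_i)_+\le\frac{v^Th+\kappa\|h\|}{2}.$$

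Adding the two inequalities completes the proof. ∎

Next, define the minimax error of the linearized model by

$$E_{\rm opt}=\inf_\psi\ \sup_{h,\ |e_i|\le\rho_i}\|\psi(Ah+e)-h\|,$$

where $\psi$ ranges over all maps from $\mathbb R^N$ to $\mathbb R^d$.

*Proposition 5:* If $N\ge2$ and all bounds are equal, then $E_{\rm R}\le\sqrt{N-1}\,E_{\rm opt}$.

*Proof:* Normalize the bounds to $1$. If $\|Ah\|_\infty\le1$, then both $h$ and $-h$ are consistent with zero data. Thus $E_{\rm opt}\ge\|h\|$, by the standard two-point argument [7].

For $h\in H_{\rm R}$ and $t=Ah$, (3) gives $\sum_it_i^2=\sum_iw_it_i\le2\sum_{|t_i|\le1}|t_i|$. If some $|t_i|$ exceeds $1$, it follows that

$$\sum_{|t_i|>1}t_i^2\le\sum_{|t_i|\le1}\big(2|t_i|-t_i^2\big)\le N-1 .$$

In all cases $\|Ah\|_\infty\le\sqrt{N-1}$, so $\|h\|\le\sqrt{N-1}\,E_{\rm opt}$. ∎

## V. Extremal Examples

We first construct instances and then realize them by sensor arrays.

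### A. Two Linear Instances

*Example 1 (gain approaching $3d/2$, for any $d\ge1$):* We use $d$ widely separated scales. Each contributes almost $3/2$ to the LS error, while RLS keeps the total from rising much above $1$.

Fix $\delta\in(0,1)$. For $z\in\mathbb R^d$, put $\zeta_0=0$ and $\zeta_k=z_1+\dots+z_k$. For $k=1,\dots,d$, define vectors $b_k,b_k'$ by

$$b_k^Tz=\zeta_k,\qquad b_k'^{\,T}z=\delta z_k+\zeta_{k-1}/\delta .$$

For small $\mu>0$, take the $2d$ rows $\rho_kb_k$ and $\rho_k'b_k'$, with respective bounds

$$\rho_k=\sqrt{(1-\delta)\mu^k},\qquad\rho_k'=\sqrt{\mu^k/(2\delta)} .$$

Let $G_0$ be the sum of their outer products, and let $D=\operatorname{Diag}(\mu,\dots,\mu^d)$. As $\mu\to0$,

$$D^{-1/2}\rho_kb_k\to\sqrt{1-\delta}\,\iota_k,\qquad D^{-1/2}\rho_k'b_k'\to\sqrt{\delta/2}\,\iota_k .$$

Hence $D^{-1/2}G_0D^{-1/2}\to(1-\delta/2)I$, and $D-G_0$ is positive definite for small $\mu$. Append the $d$ rows of $(D-G_0)^{1/2}$, with bounds zero. The resulting instance has $G=D$, and

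$$G^{-1}\rho_k^2b_k\to(1-\delta)\iota_k,\qquad G^{-1}\rho_k'^{\,2}b_k'\to\tfrac12\iota_k .$$

The maximum of $\zeta_d$ over $H_{\rm LS}$ therefore tends to $d(3/2-\delta)$.

Now let $z$ be a limit of points of $H_{\rm R}$ as $\mu\to0$. Pass to a subsequence along which the weights in (3) converge. We obtain $w_k,w_k'\in[-2,2]$ with $z_k=(1-\delta)w_k+w_k'/2$ and

$$w_k\le0\ \text{ if }\zeta_k>1,\qquad w_k'\le0\ \text{ if }\delta z_k+\zeta_{k-1}/\delta>1 .$$

We claim that $\zeta_k\le1+\delta$ for every $k$. At a first violation, we would have $z_k>0$ and $w_k\le0$, so $0<z_k\le w_k'/2\le1$. As $w_k'>0$, this forces $\zeta_{k-1}<\delta$. But then $\zeta_k<1+\delta$, a contradiction.

By symmetry and boundedness, $\limsup_{\mu\to0}\max_{H_{\rm R}}|\zeta_d|\le1+\delta$. Finally, use the coordinates $h=(\eta z_1,\dots,\eta z_{d-1},\zeta_d)$, in which $\|h\|\to|\zeta_d|$ as $\eta\to0$. Choosing $\delta$, then $\mu$, and then $\eta$ small brings the gain arbitrarily close to $3d/2$. ∎

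*Example 2 (gain approaching $1/2$):* In dimension one, take $n$ rows equal to $1$ and one row equal to $\sqrt n$, all with bound $1$. Then $G=2n$, and

$$E_{\rm LS}=\frac12+\frac1{2\sqrt n}.$$

The point $h=1$ satisfies (3), with weight $2$ on the first $n$ rows and weight $0$ on the last. No $h>1$ does, since all its weights would be nonpositive. Hence $E_{\rm R}=1$. LS applied to the last row alone has worst-case error $1/\sqrt n$. ∎

### B. Realization by Sensor Arrays

We use two facts. First, $h_{\rm LS}$ and $h_{\rm R}$ are continuous in $(A,\rho,e)$ while $A$ has full column rank, by strong convexity. Thus $E_{\rm LS}$ and $E_{\rm R}$ are continuous in $(A,\rho)$.

Second, $H_{\rm LS}$ and $H_{\rm R}$ do not change if all rows and bounds are multiplied by one positive number. Nor do they change if a pair $(a_i,\rho_i)$ is replaced by $n$ copies of $(\pm a_i,\rho_i)/\sqrt n$. This follows by averaging the weights of the copies in (3) and in the description of $H_{\rm LS}$.

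*Proposition 6:* Let $d\ge2$. The following arrays exist in $\mathbb R^d$, and they satisfy (b).

1. For any instance in dimension $d$, there are arrays with positive bounds whose coefficients $E_{\rm LS},E_{\rm R}$ approach those of the instance.
2. For any instance in dimension $k<d$ with $n$ rows and unit bounds, there are arrays indexed by $\eta\to0$, with $n+d-k$ measurements and unit bounds, for which $\eta E_{\rm LS}$ and $\eta E_{\rm R}$ approach the coefficients of the instance.

*Proof:* We take $u_0=\iota_d$ and place a sensor with bearing $u$ at $x^*-u$. As noted in Section III, (b) then holds whenever $A$ has rank $d$. Coincident sensors can afterwards be separated slightly along the sphere, by continuity.

For part 1, perturb the instance so that $\rho_i>0$ and $a_i^Tu_0\ne0$ for every $i$. Put $\theta_i=-2a_i^Tu_0/\|a_i\|^2$, so that $u_0+\theta_ia_i$ is a unit vector. For large $L$, use $n_i=\lfloor L/\theta_i^2\rfloor$ sensors with this bearing, each with bound $|\theta_i|\rho_i$. This array has the same error sets as the instance with pairs $\sqrt{n_i\theta_i^2/L}\,(a_i,\rho_i)$. These pairs tend to $(a_i,\rho_i)$ as $L\to\infty$.

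For part 2, let the given matrix $B$ have rows $b_i^T$. Use the $n$ bearings

$$\Big(\eta b_i,\ 0,\dots,0,\ \sqrt{1-\eta^2\|b_i\|^2}\Big)$$

and the $d-k$ bearings $\iota_{k+1},\dots,\iota_{d-1},-\iota_d$. In the coordinates $h=(h'/\eta,h'')$, with $h'\in\mathbb R^k$, the matrix of the array tends to a block-diagonal matrix. Its blocks are $B$ and an invertible matrix of order $d-k$. Both limiting objectives separate in $h'$ and $h''$. Since $\eta h=(h',\eta h'')$, the assertion follows by continuity. ∎

*Theorem 2:* Let $d\ge2$, and consider arrays in $\mathbb R^d$ that satisfy (b).

1. The supremum of the gain, over all such arrays and all positive bounds, is $3d/2$. With equal bounds, it is at least $3(d-1)/2$.
2. For every $N>d$, there is a sequence of such arrays, with $N$ measurements and equal bounds, along which

$$\frac{E_{\rm LS}}{E_{\rm R}}\to\frac12+\frac1{2\sqrt{N-d}},\qquad\frac{E_{\rm R}}{E_{\rm LS}'}\to\sqrt{N-d}.$$

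Here $E'_{\rm LS}$ is the coefficient of LS applied to a suitable $d$ of the measurements. In particular, the infimum of the gain is $1/2$.

*Proof:* The first assertion follows from Theorem 1, Example 1, and part 1 of Proposition 6.

For equal bounds, take Example 1 in dimension $d-1$ and perturb its bounds to be positive. Replace each $(a_i,\rho_i)$ by $\lfloor L\rho_i^2\rfloor$ copies of $(a_i/\rho_i,1)$. As $L\to\infty$, the coefficients converge to those before the replacement. Now apply part 2 of Proposition 6.

For the second assertion, apply part 2 of Proposition 6 to Example 2 with $n=N-d$. Deleting the sensors that correspond to the first $n$ rows leaves $d$ measurements. The remaining array is the one that the same construction assigns to the last row alone. Hence $\eta E_{\rm R}\to1$, $\eta E_{\rm LS}\to\frac12+\frac1{2\sqrt n}$, and $\eta E'_{\rm LS}\to1/\sqrt n$. ∎

Since $E_{\rm opt}\le E_{\rm LS}'$, Theorem 2 also shows that Proposition 5 is nearly exact. Over arrays with $N>d$ equally bounded measurements, the supremum of $E_{\rm R}/E_{\rm opt}$ lies between $\sqrt{N-d}$ and $\sqrt{N-1}$.

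## VI. Conclusion

For an identifiable source and to first order in the NLOS bounds, the RLS formulation of [1] reduces the worst-case position error of LS by a factor of at most $3d/2$ and increases it by a factor of at most $2$. TDOA arrays approach both limits. Under Assumption (b), the refined SDR already has the first-order error of exact RLS, so any further first-order improvement requires a different criterion. On some arrays, an improvement of order $\sqrt N$ is available.

Two questions remain. For equal bounds, we have located the largest gain only between $3(d-1)/2$ and $3d/2$. We have also assumed that the estimator uses the true bounds. If it inflates them, the weight zero is no longer always available in (3), and our proof of Theorem 1 does not apply.

## Appendix: Proof of Proposition 1

All constants below are uniform in $e$. Since

$$\phi_i(x,d_i)-\phi_i(x,d_i^*)=-2\varepsilon e_i\|x-s_i\|+O(\varepsilon),$$

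Assumption (a) gives

$$\sqrt{F_0(x)}\ge c\|x-x^*\|-O(\varepsilon)\big(1+\|x-x^*\|\big). \tag{8}$$

Both $F$ and $F_+$ dominate $F_0$, and all three objectives are $O(\varepsilon^2)$ at $x^*$. For small $\varepsilon$ they therefore have minimizers, and any point at which one of them is $O(\varepsilon^2)$ lies within $O(\varepsilon)$ of $x^*$.

*Parts 1 and 2.* Put $r_0=\|x^*-s_0\|$. For $x=x^*+\varepsilon h$, with $h$ bounded, and for $|\nu|\le\rho_i$,

$$\phi_i(x,d_i-\varepsilon\nu)=2r_0\varepsilon\,(a_i^Th-e_i+\nu)+O(\varepsilon^2),\qquad\big|d_i-\|x-s_i\|\big|=r_0+O(\varepsilon).$$

Thus $F(x)$ and $F_+(x)$ both equal $4r_0^2\varepsilon^2\big(J_e(h)+O(\varepsilon)\big)$. Since $J_e(h)-\|Ah\|^2$ is convex,

$$J_e(h)\ge J_e(h_{\rm R}(e))+\|A(h-h_{\rm R}(e))\|^2 .$$

Comparing with the point $x^*+\varepsilon h_{\rm R}(e)$, we obtain

$$F_+(x)\le\min F_++O(\varepsilon^3)\quad\Longrightarrow\quad x=x^*+\varepsilon h_{\rm R}(e)+O(\varepsilon^{3/2}), \tag{9}$$

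and likewise for $F$. The same argument applies to $F_0$, with $\|Ah-e\|^2$ in place of $J_e$.

*Part 3.* We have $\tau_i=O(\varepsilon^2)$. Write $\tilde f_i=f_i(X,R_i,d_i)$. Averaging the four inequalities in (2) gives $\mathbb E\tilde f_i^2\le\tau_i$.

Let $\Sigma$ be the covariance matrix of $X$, and put $\sigma^2=\operatorname{tr}\Sigma$ and $g_i=\bar r_i-\|\bar x-s_i\|\ge0$. The equality in (2) becomes

$$\operatorname{Var}R_i+g_i\big(g_i+2\|\bar x-s_i\|\big)=\sigma^2. \tag{10}$$

In particular, $\operatorname{Var}R_i\le\sigma^2$. The variable $2p_i^TX+2d_iR_i+\tilde f_i$ is constant, so the triangle inequality for standard deviations yields

$$\sqrt{p_i^T\Sigma p_i}\le|d_i|\,\sigma+O(\varepsilon).$$

Squaring and summing with the weights in (b), we find

$$\operatorname{tr}\Big(\Sigma\sum_i\lambda_i\big(p_ip_i^T-d_i^2I\big)\Big)\le O(\varepsilon\sigma+\varepsilon^2).$$

For small $\varepsilon$, the left-hand side is at least a fixed positive multiple of $\sigma^2$. Hence $\sigma=O(\varepsilon)$.

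By (10), $g_i=O(\varepsilon)$, so $\phi_i(\bar x,d_i)=\mathbb E\tilde f_i+2d_ig_i=O(\varepsilon)$. Now (8) gives $\bar x=x^*+O(\varepsilon)$. The distances $\|\bar x-s_i\|$ are therefore bounded away from zero, and (10) improves to $g_i=O(\varepsilon^2)$.

Finally, as in the proof of [1, Theorem 1], Jensen's inequality gives

$$\sqrt{\tau_i}\ge|\mathbb E\tilde f_i|+2\varepsilon\rho_i|d_i-\bar r_i|+\varepsilon^2\rho_i^2 .$$

The $i$th summand of $F_+(\bar x)$ is thus at most $\big(\sqrt{\tau_i}+O(\varepsilon^2)\big)^2$. It follows that $F_+(\bar x)\le\min F_++O(\varepsilon^3)$, and (9) completes the proof. ∎
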